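# CSG with empirical weights: a stochastic gradient method without a convergence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous stochastic gradient method (CSG) recombines all earlier gradient samples using nearest neighbor weights. Its empirical weights need no knowledge of the sampling distribution and remain computable when the random parameter has high dimension $d$. We determine the resulting error, up to logarithmic factors, for smooth strongly convex problems with one design variable, uniform sampling in dimension $d\ge3$, and stepsizes $\tau n^{-\gamma}$ with $2/d<\gamma<1$. The result holds with high probability when the metric gives the design a small weight. For $\gamma\ge\sqrt{2/d}$, the error is of order $n^{-\gamma/2}$. For smaller $\gamma$, there is no convergence exponent. The error is governed by a nonlinear solution of $\Phi(\Phi(t))=2t/d$, and its exponent oscillates forever between two values whose product is exactly $1/(2d)$. We also prove that, for every metric weight and every $\gamma\in[0,1)$, almost surely no exponent above $\max\{\gamma/2,1/\sqrt{2d}\}$ is sustained.

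## 1. Introduction

Stochastic optimization schemes solve problems of the form
$$\min_{\theta\in\mathcal P}\ J(\theta):=\int_{\mathcal X}j(\theta,x)\,\mu(\mathrm dx),\qquad \mathcal X\subset\mathbb R^d,$$
from samples of the gradient of $j$. The stochastic gradient method (SG) [13] uses each sample once. For strongly convex $J$ and stepsizes $\tau_n=\tau n^{-\gamma}$ with $0<\gamma<1$, its error is of order $n^{-\gamma/2}$ [2].

The CSG method [11] stores all samples and recombines them with design dependent weights. Pflug, Grieshammer, Uihlein and Stingl [12] introduced *empirical weights*, which make the method applicable when $d$ is large or $\mu$ is unknown, and proved convergence of a subsequence. Constant stepsizes and line searches were treated in [5].

Much less is known about rates. For empirical weights and constant stepsizes, the rate $n^{-1/\max\{2,d\}}$, up to a logarithm, is conjectured in [6, Claim 4.1]. Geiersbach, Pflug and Uihlein [4] recently obtained the minimax rate $n^{-1/2-1/d}$ for a conditionally unbiased modification of CSG, which integrates exactly against $\mu$. They point out that the standard arguments do not apply directly to CSG itself, because its error is biased and depends on the trajectory.

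In this contribution, we ask: *does CSG with empirical weights have a convergence exponent at all?* We take one design variable, as in all examples of [12], and $d\ge3$. The results are as follows.

1. For every $\gamma\in[0,1)$ and every weighting of the metric, almost surely no exponent above $\max\{\gamma/2,1/\sqrt{2d}\}$ is sustained.
2. For $\sqrt{2/d}\le\gamma<1$, this bound is attained. If $\gamma>\sqrt{2/d}$, the mean squared error is asymptotically $2/(1-\gamma)$ times that of SG.
3. For $2/d<\gamma<\sqrt{2/d}$, the method is polynomially faster than both SG and $n^{-1/d}$, but **it has no exponent**. The lower and upper exponents differ, and their geometric mean is $1/\sqrt{2d}$.

Statements 2 and 3 hold on an event whose probability tends to one as the weight of the design in the metric tends to zero. This is the regime that [12] compares with the stochastic average gradient method.

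The heuristic is simple. Empirical weights query the nearest neighbor model only at the stored samples. Sample $i$ therefore keeps its own outdated gradient until the sample spacing $n^{-1/d}$ falls to the size of $|\theta_i-\theta^*|$. Averaging outdated gradients produces a noisy oscillator. Its friction comes from the samples that are about to be replaced. If there are $M(n)$ of them, the error is about $M(n)^{-1/2}$. These samples date from a time of order $M(n)$, when the error was $n^{-1/d}$. Hence
$$M(M(n))\approx n^{2/d}.$$
The power $n^{\sqrt{2/d}}$ solves this equation, but so do many other functions, and the dynamics does not select the power.

Several ingredients are known. Averaged gradient flows were studied as weakly damped oscillators, using energies with a cross term, by Cabot, Engler and Gadat [1]; see [3] for stochastic versions. Iterative square roots are classically non-unique [7]. To decouple the samples from the trajectory, we combine the pre-drawn sample lists of bandit theory [9] with Poisson approximation [10].

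Section 2 fixes the setting, and Section 3 rewrites the algorithm as an oscillator. Section 4 contains the analysis and ends with the main result, Theorem 4.13. Section 5 compares the method with SG.

## 2. Problem setting and definitions

**Assumption 2.1 (Sets and measure).** The set $\mathcal P\subset\mathbb R$ is a compact interval. The set $\mathcal X\subset\mathbb R^d$, $d\ge3$, is compact and convex with nonempty interior. The samples $X_1,X_2,\dots$ are independent, with uniform distribution $\mu$ on $\mathcal X$.

**Assumption 2.2 (Objective function).** The derivative $g:=\partial_\theta j$ belongs to $C^2(\mathcal P\times\mathcal X)$ and satisfies $\partial_\theta g>0$. The minimizer $\theta^*$ of $J$ is interior to $\mathcal P$, and $\sigma^2:=\mathbb E[g(\theta^*,X_1)^2]>0$.

An example is $j(\theta,x)=\frac12(\theta-x^{(1)})^2$ with $\mathcal P=[-\frac12,\frac12]$ and $\mathcal X=\mathcal P^d$. We normalize $\theta^*=0$ and $J(0)=0$, and write
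$$\lambda:=J''(0),\qquad c:=2/d,\qquad \mathcal F_n:=\sigma(X_1,\dots,X_n).$$

**Definition 2.3 (Metric and scales).** As in [12], we use the weighted metric $\varepsilon|\theta-\theta'|+|x-x'|$ with $\varepsilon>0$. The norm on $\mathbb R^d$ is Euclidean. Set
$$N:=\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}B_\varepsilon(0)},\quad T:=\log N,\quad \ell_n:=\log(Nn),\quad r_n:=(N/n)^{1/d},\quad R_n:=\ell_nr_n .$$

Thus $\mu(B_{\varepsilon s}(x))\le s^d/N$, with equality for balls inside $\mathcal X$. Rescaling the design variable changes $\varepsilon$ and $\tau$ but preserves the assumptions. We may therefore assume $\varepsilon\le1$ and $T\ge3$.

**Definition 2.4 (Conventions).** We write $\ell$ for $\ell_n$. The constants $C<\infty$ and $\kappa>0$ may change from line to line, but do not depend on $n$ or $\varepsilon$. A statement indexed by $n$ holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C(Nn)^{-2}$. An implication fails only when its premise holds and its conclusion does not.

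## 3. The algorithm

Fix $\theta_1\in\mathcal P$ and $\tau_n=\tau n^{-\gamma}$, where $\tau>0$ and $0\le\gamma<1$. Let $g_k:=g(\theta_k,X_k)$.

**Definition 3.1 (Empirical weights).** For $i,k\le n$, the *cost of $k$ for $i$ at $\theta$* is
$$|\theta-\theta_k|+|X_i-X_k|/\varepsilon .$$
Let $k_n(\theta,i)$ be the smallest index of minimal cost, and put $F_n(\theta):=\sum_{i\le n}g_{k_n(\theta,i)}$. CSG with empirical weights is the iteration
$$\hat G_n:=F_n(\theta_n)/n,\qquad \theta_{n+1}:=\operatorname{Proj}_{\mathcal P}(\theta_n-\tau_n\hat G_n).$$

To separate the stored information from its dependence on the current design, set
$$h_n:=\tau_n/n,\qquad S_n:=F_n(0),\qquad D_n:=F_n(\theta_n)-F_n(0).$$
Further, let $\Delta_n:=S_{n+1}-S_n$, $e_n:=\Delta_n-g_{n+1}$ and $b_n:=\mathbb E[e_n\mid\mathcal F_n]$. Since $\theta_{n+1}$ is $\mathcal F_n$-measurable,
$$\theta_{n+1}=\operatorname{Proj}_{\mathcal P}\big(\theta_n-h_n(S_n+D_n)\big),\qquad \Delta_n=J'(\theta_{n+1})+b_n+\xi_{n+1},\tag{3.1}$$
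where $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$.

**Lemma 3.2 (Energy identities).** *Let $E_n:=J(\theta_n)+\frac12h_nS_n^2$ and $W_n:=\theta_nS_n$. Then $\theta_n^2\le CE_n$, $|W_n|\le CE_n/\sqrt{h_n}$, and*
$$\begin{aligned}E_{n+1}-E_n={}&-h_nJ'(\theta_{n+1})D_n+h_nS_n(b_n+\xi_{n+1})+\tfrac12h_n\Delta_n^2\\&-\tfrac12(h_n-h_{n+1})S_{n+1}^2-\mathcal R_n,\end{aligned}\tag{3.2}$$
$$W_{n+1}-W_n=\theta_{n+1}\Delta_n+S_n(\theta_{n+1}-\theta_n).\tag{3.3}$$
*Here $\mathcal R_n\ge0$. If the projection is inactive, then $\mathcal R_n\le Ch_n^2(S_n+D_n)^2$.*

*Proof.* The first two bounds follow from strong convexity. Define $\mathcal R_n$ by
$$J(\theta_{n+1})-J(\theta_n)=-h_nJ'(\theta_{n+1})(S_n+D_n)-\mathcal R_n .$$
It is nonnegative because $J$ is convex and $J'$ points outward at both ends of $\mathcal P$. Taylor's theorem gives the upper bound. The identities follow by expanding $S_{n+1}=S_n+\Delta_n$. ∎

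## 4. Convergence analysis

We first describe $b_n$ and $D_n$ under an a priori bound on the iterates. This already yields the lower bound. We then relate the error to the friction and establish the a priori bound by induction.

### 4.1. Envelopes and auxiliary results

**Definition 4.1 (Envelope).** Fix $1/d<\alpha_1\le\alpha_2<1/2$. An *envelope* is a function $a:(0,\infty)\to(0,\infty)$ such that
$$(y'/y)^{\alpha_1}\le a(y)/a(y')\le(y'/y)^{\alpha_2}\qquad\text{for }y\le y'.$$
We write $a_i:=a(i)$ and define $K_n>0$ by $a(K_n)=r_n$.

Suppose $K:=K_n\le n/2$, and put $v_i:=\min\{1,a_i/r_n\}$. Comparison with integrals gives, for $k\ge\max\{1,K\}$,
$$\begin{gathered}\sum_{i\ge1}v_i^d\le CK,\qquad \sum_{i>k}v_i^d\le CK(K/k)^\kappa,\\ \frac{a_n}{r_n}\sum_{i\le n}v_i^{d-1}\le CK(K/n)^\kappa,\qquad \frac1n\sum_{i\le n}a_i^2\le Ca_n^2 .\end{gathered}\tag{4.1}$$
For the third bound, use $v_i^{d-1}a_n/r_n\le v_i^d(\max\{i,K\}/n)^\kappa$ with $\kappa<\min\{\alpha_1,d\alpha_1-1\}$.

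**Lemma 4.2 (Sample geometry).** *W.o.p., every cube of the lattice with mesh $\varepsilon R_n$ contains at most $\ell^{d+2}$ of $X_1,\dots,X_n$, and every $x\in\mathcal X$ is within $\varepsilon R_n$ of some $X_k$ with $n/2\le k\le n$.*

*Proof.* The length $\varepsilon R_n$ is a constant multiple of $\ell n^{-1/d}$, so each cube has expected count $O(\ell^d)$. By convexity, a ball of radius $\varepsilon R_n/2$ centered in $\mathcal X$ either covers $\mathcal X$ or has measure at least $\ell^d/(Cn)$. Apply Chernoff's inequality and a union bound over $O(n)$ cubes and centers. ∎

On this event, if $K_n\le n/2$ and $|\theta_i|\le a_i$ for $i\le n$, then
$$\text{all minimal costs at any }|\theta|\le a_n\text{ are at most }2R_n.\tag{4.2}$$

**Lemma 4.3 (Increments of $S_n$).** *Suppose the event of Lemma 4.2 holds, $K_n\le n/2$, and $|\theta_i|\le a_i$ for $i\le n+1$. Then*
$$|e_n|+|\Delta_n|+|\xi_{n+1}|\le\ell^C,\qquad |b_n|\le\mathbb E\big[|e_n|\,\big|\,\mathcal F_n\big]\le\ell^CK_nr_n/n .$$

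*Proof.* Let $s_i\le\min\{a_i,2R_n\}$ be the minimal cost for $i\le n$ at $0$. The $i$th term of $S_n$ changes only if $|X_{n+1}-X_i|\le\varepsilon s_i$, and then by at most $Cs_i$. By Lemma 4.2, at most $\ell^C$ terms change.

The new term differs from $g_{n+1}$ only if an earlier sample is within $\varepsilon a_n$ of $X_{n+1}$, and then by at most $Ca_n$. Hence
$$\mathbb E\big[|e_n|\,\big|\,\mathcal F_n\big]\le\frac CN\Big(\sum_{i\le n}s_i^{d+1}+na_n^{d+1}\Big)\le\ell^C\frac{r_n}n\sum_{i\le n}v_i^d,$$
and (4.1) applies. ∎

**Lemma 4.4 (A stochastic recursion).** *Let $(U_k)_{k\ge k_0}$ be nonnegative and adapted, let $q_k\in[0,1]$ be $\mathcal F_{k_0}$-measurable, and let $H_k\in\mathcal F_k$ be decreasing events. Suppose that on $H_k$,*
$$U_{k+1}\le(1-q_k)U_k+q_k+\zeta_{k+1},\qquad \mathbb E[\zeta_{k+1}\mid\mathcal F_k]=0,\qquad \zeta_{k+1}^2\le q_k(U_k+1).$$
*Then, for $n>k_0$ and $x>0$,*
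$$\mathbb P\Big(H_{n-1}\cap\Big\{U_n>U_{k_0}\exp\Big(-\tfrac12\sum_{k_0\le k<n}q_k\Big)+3+x\Big\}\Big)\le e^{-x}.$$

*Proof.* Put $s_k:=\prod_{k\le i<n}(1-q_i/2)$, and let $H_{k_0-1}$ be the sure event. By Hoeffding's lemma, $1_{H_{k-1}}\exp(s_k(U_k-3))$ is a supermartingale. Apply Markov's inequality conditionally on $\mathcal F_{k_0}$. ∎

### 4.2. Error in the search direction

Define the *friction* $m_n$ and its signed counterpart by
$$p(v):=\lambda d\,|v|^de^{-|v|^d},\qquad m_n:=\sum_{i\le n}p(\theta_i/r_n),\qquad \tilde m_n:=\sum_{i\le n}\operatorname{sgn}(\theta_i)\,p(\theta_i/r_n).$$

**Theorem 4.5 (Linearization of the search direction).** *Write $a=a_n$, $r=r_n$ and $K=K_n$, and assume $r\le1$ and $K\le n/2$. W.o.p., if $|\theta_i|\le a_i$ for all $i\le n$, then $|\tilde m_n|\le m_n\le CK$ and*
$$|D_n-m_n\theta_n|\le a|\tilde m_n|+\ell^C\big(Ka+a^{-1}\big)\big(\sqrt r+(K/n)^\kappa\big).\tag{4.3}$$

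*Proof.* The bound on $m_n$ follows from (4.1). Write $R=R_n$ and $\varrho:=ar$, and note that $\varrho\le a\le r$. We work on the event of Lemma 4.2.

*Step 1: rounding.* Clip each design to $[-4R,4R]$ and round it toward zero to $\varrho\mathbb Z$. Call the results $y_1,\dots,y_n$, and put $\hat\theta:=y_n$. There are $Q\le C\ell/a$ grid values. By (4.2), a clipped design is never a minimizer, either before or after rounding.

For a point $z=(y,x)$ of the configuration $\{(y_i,X_i)\}_{i\le n}$, put
$$s:=|y|+a\le5R,\qquad u:=(s/r)^d\le\ell^C .$$
Let $z^*(\vartheta)$ be the point of minimal cost for $z$ at $\vartheta\in\{0,\hat\theta\}$. Its cost is at most $s$, because $z$ itself competes. Let $\chi_z(\vartheta,\delta)$ indicate that two distinct points have costs at most $5s$ that differ by at most $\delta$. Define
$$Y_z:=g(z^*(\hat\theta))-g(z^*(0)),\qquad Y_z':=s\chi_z(0,4\varrho)+s\chi_z(\hat\theta,4\varrho)+\varrho\chi_z(0,2a).$$

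Moving from $0$ to $\hat\theta$ changes each cost by at most $a$. Rounding changes each unclipped cost by at most $2\varrho$. At points of cost at most $5s$, the value of $g$ is $g(0,x)+O(s)$. Therefore
$$|Y_z|\le Cs\chi_z(0,2a),\qquad \Big|D_n-\sum_zY_z\Big|\le C\sum_zY_z' .$$

*Step 2: expectations in a Poisson model.* Fix deterministic grid values with $|y_i|\le a_i$ and $|\hat\theta|\le a$. Replace the configuration by a Poisson process of intensity $\sum_i\delta_{y_i}\otimes\mu$. By Mecke's formula [8, Theorem 4.1], the expectation of a sum over points $z$ is the integral, against this intensity, of the expected summand with $z$ added to the process.

Fix such a point $z=(y,x)$. The costs of the other points form a Poisson process whose density on $[0,5s]$ is at most $Cu/s$. Consequently
$$\mathbb E\chi_z(\vartheta,\delta)\le C(u+u^2)\delta/s,\qquad \mathbb E|Y_z|\le\ell^Cua,\qquad \mathbb EY_z'\le\ell^Cu\varrho.\tag{4.4}$$
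Put $\psi:=\frac1n\sum_k(|\hat\theta-y_k|-|y_k|)$, so that $|\psi|\le a$. We claim that
$$\int\mathbb EY_{(y,x)}\,\mu(\mathrm dx)=p(y/r)\big(\hat\theta+\operatorname{sgn}(y)\psi\big)+O\big(\ell^Cua(r+a/s)\big).\tag{4.5}$$

For $|y|\le2a$, this follows from (4.4). The same bound handles those $x$ within $25\varepsilon R$ of $\partial\mathcal X$, which have measure $O(R)$. In the remaining case, expand
$$g(y',x')=g(0,x)+\partial_\theta g(0,x)\,y'+\nabla_xg(0,x)\cdot(x'-x)+O(s^2).$$
The remainder matters only when the two minimizers differ, so it contributes $O(\ell^Cuas)$. The term in $x'-x$ has mean zero, by reflection in $x$.

It remains to compute the mean change of the coordinate $y'$ of the minimizer. Consider first the minimizers other than $z$. Such a point contributes only if its cost at $0$ is at most $2s$ and within $2a$ of another cost. Summing over its label $y_k$ bounds the total contribution by
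$$C\sum_k|y_k|\,\frac un(1+u)\frac as\le\ell^Cua^2/s,$$
where we used (4.1).

The point $z$ itself contributes $y(e^{-\Lambda(\hat\theta)}-e^{-\Lambda(0)})$. Here the mean number of points that beat $z$ is
$$\Lambda(\vartheta)=\frac1{nr^d}\sum_k\big(|y|-\delta_k(\vartheta)\big)_+^d,\qquad \delta_k(\vartheta):=\operatorname{sgn}(y)\vartheta+|\vartheta-y_k| .$$
For all $\delta\ge-|y|$ we have $(|y|-\delta)_+^d=|y|^d-d|y|^{d-1}\delta+O(|y|^{d-2}\delta^2)$. Also $\frac1n\sum_k\delta_k^2\le Ca^2$ by (4.1). With $\Lambda_0:=|y/r|^d$, we obtain
$$\Lambda(\vartheta)=\Lambda_0\Big(1-\frac d{n|y|}\sum_k\delta_k(\vartheta)+O(a^2/y^2)\Big).$$
Expanding the exponential at $\Lambda_0$ gives
$$y\big(e^{-\Lambda(\hat\theta)}-e^{-\Lambda(0)}\big)=d\Lambda_0e^{-\Lambda_0}\big(\hat\theta+\operatorname{sgn}(y)\psi\big)+O(\ell^Cua^2/s).$$
Since $\int\partial_\theta g(0,x)\,\mu(\mathrm dx)=\lambda$, this proves (4.5).

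*Step 3: concentration in the Poisson model.* Group the terms of $\sum_zY_z$ by the cubes of Lemma 4.2. Discard the sum of any cube with more than $\ell^{d+2}$ points. By the Poisson tail bound, this changes the expectation by at most $\ell^Cr$.

Each cube sum is now bounded by $\ell^Cr$ and depends only on points within $25\varepsilon R$ of its cube. The cubes can thus be split into a bounded number of classes, with independent sums within each class. By (4.1) and (4.4), the variances add up to at most $\ell^CrKa$. Bernstein's inequality shows that, except with probability $Ce^{-x}$, the truncated sum differs from its mean by at most
$$\ell^C\big(\sqrt{rKax}+rx\big).$$
The same holds for $\sum_zY_z'$.

*Step 4: return to the algorithm.* The design $\theta_k$ is determined before $X_k$ is drawn. We may therefore prepare an independent list of independent $\mu$-samples for every grid value, and let $X_k$ be the first unused entry of the list for $y_k$. This does not change the law of the algorithm.

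The configuration then consists of initial segments of the lists. Their lengths form one of at most $(n+1)^Q$ vectors. For a fixed vector, the segments have the law of the Poisson model conditioned on all $Q$ counts being equal to their means. The conditioning event has probability at least $(e\sqrt n)^{-Q}$.

Take $x=C\ell^2/a$, and use a union bound over the vectors compatible with the envelope and over $\hat\theta$. Then Step 3 holds w.o.p. for the actual configuration, in which no cube is discarded. The deviation is at most
$$\ell^C\big(\sqrt{rK}+r/a\big)\le\ell^C\sqrt r\,(Ka+a^{-1}).$$

Finally, sum (4.4) and (4.5) using (4.1). We may replace $\hat\theta$ by $\theta_n$ and $p(y_i/r)$ by $p(\theta_i/r)$, because the differences are at most $ar$ and $Crv_i^d$, respectively. For clipped designs, the latter bound follows from the exponential decay of $p$. This proves (4.3). ∎

### 4.3. A lower bound for every metric weight

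**Theorem 4.6 (Lower bound).** *Let $\varepsilon,\tau>0$ and $\gamma\in[0,1)$. If $\alpha>\max\{\gamma/2,1/\sqrt{2d}\}$, then almost surely*
$$\limsup_{n\to\infty}n^\alpha|\theta_n-\theta^*|=\infty .$$

*Proof.* We may assume $\alpha<1/2$. Fix $B\in\mathbb N$ and consider the event that $|\theta_n|\le a_n:=Bn^{-\alpha}$ for all $n$. It suffices to show that this event is null. All estimates below hold on it almost surely for large $n$, by the Borel–Cantelli lemma. Constants may depend on $B$ and $\varepsilon$. When applying Azuma's inequality, we set an increment to zero if its predictable bound fails.

We have $K_n\le Cn^{1/(d\alpha)}\le n^{2\alpha-\kappa}$ and $K_nr_n=BK_n^{1-\alpha}$. Theorem 4.5 and Lemma 4.3 give
$$|D_n|\le n^{\alpha-\kappa},\qquad |b_n|\le n^{2\alpha(1-\alpha)-1},\qquad \mathbb E[\Delta_n^2\mid\mathcal F_n]\to\sigma^2 .$$
Since $\gamma/2<\alpha<1/2$, the second bound implies
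$$|b_n|\big(n^\alpha+n^{-\alpha}h_n^{-1/2}\big)\le n^{-\kappa}.$$

Let $L:=\lceil h_n^{-1/2}\rceil$. By (3.1) and Azuma's inequality, $|S_k-S_n|\le CLn^{-\alpha}+\ell^C\sqrt L$ for $n\le k\le n+L$. The projection is eventually inactive. Summing the design updates over this interval therefore yields
$$|S_n|\le\ell^C\big(n^{-\alpha}h_n^{-1/2}+n^\alpha\big),\qquad\text{and hence}\qquad E_n\le n^{-\kappa}\tau_n .$$

Now sum (3.2) over $n\le k<2n$. By Azuma's inequality, the terms $\frac12h_k\Delta_k^2$ contribute at least $\tau_n/C$, while the terms $h_kS_k\xi_{k+1}$ contribute $o(\tau_n)$. Every other term is $O(k^{-\kappa}h_k)$. Thus $E_{2n}\ge\tau_n/C$, a contradiction. ∎

### 4.4. Friction and the size of the error

From now on $c<\gamma<1$. Put $\bar\gamma:=\max\{\gamma,c/\gamma\}<1$.

**Definition 4.7 (Reference profile).** If $\gamma\ge\sqrt c$, let $f_0(t):=\gamma t$ and $t_1:=\infty$. Otherwise, set
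$$t_1:=\frac{cT}{c-\gamma^2},\qquad t_0:=\gamma t_1,\qquad t_{i+2}:=T+t_i/c\quad(i\ge0).$$
Let $f_0(t):=\gamma t$ for $t\le t_1$, and interpolate linearly between the values $f_0(t_{i+1}):=t_i$.

By construction, $f_0(f_0(t))\ge c(t-T)$ for $t\ge0$, with equality for $t\ge t_1$. The slope on $[t_i,t_{i+1}]$ is $c/\gamma$ for odd $i$ and $\gamma$ for even $i$.

We choose a sufficiently small $\eta>0$, and then take $\varepsilon$ sufficiently small. Put
$$A(y):=e^{-f_0(\log y)/2},\qquad a(y):=(Ny)^\eta A(y),\qquad n_0:=\lceil N^{\gamma/2}\rceil,\qquad n_1:=\lceil N^{1+\gamma^2/16}\rceil .$$
Then $a$ is an envelope, with exponents that can be chosen independently of $\eta$. For $n\ge n_0$, we have $a_n=n^{O(\eta)}A_n$ and $\ell^C\le n^\eta$. The exponents $\kappa$ below do not depend on $\eta$, so they absorb all factors $n^{O(\eta)}$.

**Lemma 4.8 (Separation of scales).** *For $n\ge n_0$,*
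$$n^\gamma\le A_n^{-2}\le n^{\bar\gamma},\qquad K_n\le n^{O(\eta)}A_n^{-2},\qquad \sqrt{h_n}\le n^{-\kappa}A_n^2,\qquad \frac{K_nr_n}n\le n^{-\kappa}\frac{\sqrt{h_n}}{A_n}.$$

*Proof.* Let $t=\log n$. The first claim follows from the slopes of $f_0$. The second follows from $A(A_n^{-2})\le r_n$. The slopes also give
$$f_0(t)-f_0(f_0(t))\le\bar\gamma\,(t-f_0(t))\le\bar\gamma(1-\gamma)t.\tag{4.6}$$
For $t\ge t_1$, the first inequality yields $f_0(t)\le\frac{c(1+\gamma)}{c+\gamma}t$. Both this coefficient and $\gamma$ are less than $\frac{1+\gamma}2$, which proves the third claim.

Finally, $ya(y)$ is increasing, so
$$K_nr_n\le n^{O(\eta)}\exp\big(f_0(t)-\tfrac12f_0(f_0(t))\big).$$
The last claim follows from (4.6) and $\bar\gamma<1$. ∎

**Lemma 4.9 (Initial phase).** *With probability tending to one as $\varepsilon\to0$, the following hold.*

*(a) $E_n\le T^2\tau_n$ for all $n\le n_0$.*

*(b) At most $N^{\gamma^2/8}$ pairs of distinct indices $i,k\le n_1$ satisfy $|X_i-X_k|\le2\varepsilon a_i$.*

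*Proof.* The expected number of pairs in (b) is at most $C\frac{n_1}N\sum_ia_i^d\le CN^{\gamma^2/16+d\eta}$. Apply Markov's inequality.

With probability at least $1-Cn_0^2/N$, the first $n_0$ samples are more than $\varepsilon\operatorname{diam}\mathcal P$ apart. Up to time $n_0$, CSG then agrees with the auxiliary recursion (3.1) in which $D_n=e_n=0$. That recursion does not depend on $\varepsilon$. For (a), it thus suffices to prove that it satisfies $E_n=O(\tau_n\log n)$ almost surely.

In the auxiliary recursion, $|\Delta_n|\le C$, $|S_n|\le Cn$ and $|\theta_{n+1}-\theta_n|\le h_n|S_n|$. Put $V_n:=E_n-\frac{1+\gamma}{4n}W_n=(1+o(1))E_n$. Lemma 3.2 gives
$$V_{n+1}-V_n\le-\frac{1+\gamma}{4n}\big(\theta_nJ'(\theta_n)+h_nS_n^2\big)+o(1/n)E_n+Ch_n+w_n\xi_{n+1},$$
where $w_n$ is $\mathcal F_n$-measurable, $w_n^2\le Ch_nE_n$, and the $o$-terms have deterministic bounds.

By convexity, $\theta J'(\theta)\ge J(\theta)$. Apply Lemma 4.4 from a large $k_0$, with $U_n=n^{\gamma/4}V_n$, $q_n=1/(8n)$ and $x=2\log n$. It follows that $\theta_n\to0$ almost surely.

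Since $\theta J'(\theta)/J(\theta)\to2$ as $\theta\to0$, we can apply the lemma again, with $U_n=V_n/(C\tau_n)$ and $q_n=(1-\gamma)/(4n)$. Here $H_n$ is the event that $\theta_{k_0},\dots,\theta_n$ lie in a small fixed neighborhood of $0$. The Borel–Cantelli lemma and a union over $k_0$ finish the proof. ∎

We now define
$$M_n:=m_n+n^\gamma,\qquad f(t):=\log M_{\lfloor e^t\rfloor},$$
and introduce the induction hypotheses
$$\text{(H1)}\quad E_k\le(Nk)^\eta A_k^2\quad(k\ge1),\qquad\qquad \text{(H2)}\quad |\log(M_kA_k^2)|\le\tfrac12\eta\ell_k\quad(k\ge n_0).$$
Hypothesis (H1) implies $|\theta_k|\le a_k/2$ and $\sqrt{h_k}|S_k|\le a_k$.

We work on the event of Lemma 4.9 and exclude the failure of every w.o.p. statement in turn. Martingales are stopped as soon as a hypothesis or an earlier statement fails. For this purpose, the pairs in Lemma 4.9(b) are counted as they appear.

Let $\Omega_n\in\mathcal F_n$ be the event that no such statement has failed by time $n$, and put $\Omega_*:=\bigcap_n\Omega_n$. Only boundedly many statements are decided at each time. Hence
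$$\mathbb P(\Omega_*)\to1\ \text{ as }\varepsilon\to0,\qquad \mathbb P(\Omega_n\setminus\Omega_{n+1})\le Cn^{-2}\ \text{ for }n\ge n_1.\tag{4.7}$$

**Lemma 4.10 (Linear friction).** *Let $n\ge n_0$. W.o.p., if (H1) holds up to time $n$, then*
$$|\theta_{n+1}-\theta_n|\le C\sqrt{h_n}\,a_n,\qquad |\theta_{n+1}|\le a_{n+1},\qquad |b_n|\le n^{-\kappa}\sqrt{h_n}/A_n,$$
$$|D_n-m_n\theta_n|\le n^{-\kappa}/A_n .$$

*Proof.* For $n\le n_1$, only indices $i$ occurring in the pairs of Lemma 4.9(b) contribute to $D_n$. Also $m_n\le C\frac nN\sum_ia_i^d$. Thus
$$|D_n|+m_n\le CN^{\gamma^2/8}\le Cn^{\gamma/4},\tag{4.8}$$
which proves the last claim in this range.

For $n>n_1$ we have $r_n\le n^{-\kappa}$, and Theorem 4.5 gives
$$|D_n-m_n\theta_n|\le a_n|\tilde m_n|+n^{-\kappa}/A_n .$$
In both ranges, $|D_n|\le n^{O(\eta)}/A_n\le a_n/\sqrt{h_n}$. The first three claims now follow from (3.1) and Lemmas 4.3 and 4.8. In particular, the projection is inactive.

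It remains to prove $|\tilde m_n|\le n^{-\kappa}A_n^{-2}$ for $n>n_1$. We do so by showing that the iterates change sign after half a period.

Starting at $n_0$, split time into consecutive blocks $[k,k+2L)$, where $\omega:=\sqrt{\lambda h_k}$ and $L:=\lfloor\pi/\omega\rfloor\le k^{1-\kappa}$. Within a block completed by time $n$, put $Z_i:=\theta_i+\mathrm i\sqrt{h_k/\lambda}\,S_i\in\mathbb C$. Equation (3.1) gives
$$Z_{i+1}=e^{\mathrm i\omega}Z_i+\mathrm i\sqrt{h_k/\lambda}\,\xi_{i+1}+\omega\,O\big(\omega|D_i|+|b_i|+a_k(a_k+\omega+L/k)\big).$$
By Lemma 4.8, the last term is $O(\omega k^{-\kappa}A_k)$. By Azuma's inequality, the noise accumulated over $L$ steps is w.o.p. at most $\ell_k^C\sqrt\omega\le k^{-\kappa}A_k$. Since $e^{\mathrm i\omega L}=-1+O(\omega)$,
$$|\theta_{i+L}+\theta_i|\le i^{-\kappa}a_i\qquad(k\le i<k+L).$$

The function $y\mapsto\operatorname{sgn}(y)p(y/r_n)$ is odd, with Lipschitz constant at most $Cv_i^{d-1}/r_n$ on $[-a_i,a_i]$. Pair $i$ with $i+L$. The unpaired indices are below $n_0$ or above $n/2$, so
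$$|\tilde m_n|\le Cn_0+C\sum_{i>n/2}v_i^d+C\sum_ii^{-\kappa}v_i^{d-1}\frac{a_i}{r_n}\le C\big(n_0+K_n(K_n/n)^\kappa+K_n^{1-\kappa}\big).$$
By Lemma 4.8, this is at most $n^{-\kappa}A_n^{-2}$. ∎

We insert Lemmas 4.8 and 4.10 into Lemma 3.2 and use $\theta J'(\theta)=2J(\theta)+O(|\theta|^3)$. If $k\ge n_0$ and (H1) holds up to $k$, then
$$E_{k+1}-E_k=-2h_km_kJ(\theta_k)-\frac{1+\gamma}{2k}h_kS_k^2+\frac{h_k}2\Delta_k^2+h_kS_k\xi_{k+1}+O(k^{-\kappa}h_k),\tag{4.9}$$
$$W_{k+1}-W_k=2J(\theta_k)-h_kS_k^2+\theta_{k+1}\xi_{k+1}+O(k^{-\kappa}A_k^2).\tag{4.10}$$
Lemma 4.3 also gives $\mathbb E[\Delta_k^2\mid\mathcal F_k]=\sigma^2+O(k^{-\kappa})$.

Because the iterates oscillate around $\theta^*$, we measure the error over a window:
$$\operatorname{err}_n:=\Big(\frac1n\sum_{n<k\le2n}|\theta_k-\theta^*|^2\Big)^{1/2}.$$

**Lemma 4.11 (Friction determines the error).** *Let $n\ge n_0$. Suppose (H1) holds up to $\max\{n-1,n_0\}$ and (H2) holds up to $n$. Then w.o.p.:*

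*(a) $M_n/n\le2M_k/k$ for $n_0\le k\le n$.*

*(b) $E_n\le\ell^C/M_n$.*

*(c) If both hypotheses hold up to $2n$, then $\operatorname{err}_n^2\ge\ell^{-C}/M_n$.*

*Proof.* (a) For fixed $y$, the quantity $p(y/r_k)/k$ is nonincreasing in $k$. By (4.1),
$$m_n/n\le\big(m_k+k^{-\kappa}A_k^{-2}\big)/k .$$
The claim follows from (H2).

(b) Consider a time interval on which $0\le m\le m_k$ for some fixed number $m$. Put
$$\beta_k:=\frac{h_km}2-\frac{1+\gamma}{4k},\qquad V_k:=E_k+\beta_kW_k .$$
By Lemma 4.8,
$$|\beta_k|+k|\beta_{k+1}-\beta_k|\le k^{O(\eta)}h_kA_k^{-2}\le k^{-\kappa}\sqrt{h_k}.$$
Hence $V_k=(1+O(k^{-\kappa}))E_k$, and (4.9)–(4.10) give
$$\begin{aligned}V_{k+1}={}&\Big(1-h_km-\frac{1+\gamma}{2k}\Big)V_k-2h_k(m_k-m)J(\theta_k)\\&+\frac{h_k}2\Delta_k^2+w_k\xi_{k+1}+O(k^{-\kappa}h_k).\end{aligned}\tag{4.11}$$
Here $w_k:=h_kS_k+\beta_k\theta_{k+1}$ satisfies $w_k^2\le Ch_k(V_k+h_k)$.

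First take $m=0$. Apply Lemma 4.4 with $k_0=n_0$, $U_k=V_k/(\ell_n^C\tau_k)$, $q_k=(1-\gamma)/(4k)$ and $x=2\ell$. Together with Lemma 4.9(a), this yields $E_n\le\ell^C\tau_n$.

This proves (b) unless $m_n\ge4\ell^2n^\gamma$. In that case $n>n_1$, and we take
$$k_0:=\lceil n/2\rceil,\qquad m:=\frac12\sum_{i\le k_0}p(\theta_i/r_n).$$
The number $m$ is $\mathcal F_{k_0}$-measurable. The monotonicity used in (a) gives $m\le m_k$ for $k_0\le k\le n$. By (4.1) and (H2), also $m\ge m_n/4$.

Apply Lemma 4.4 with $U_k=mV_k/\ell_n^C$ and $q_k=h_km$. Since $\sum_kq_k\ge\ell^2/C$ and $U_{k_0}\le n$, the initial term is negligible. We obtain $E_n\le\ell^C/m$, as required.

(c) Let $\bar E:=\frac1n\sum_{n<k\le2n}E_k$. Sum (4.10), using $|W_k|\le Ca_n^2/\sqrt{h_n}$ and the Azuma bound $\ell^Ca_n\sqrt n$ for the martingale. This gives
$$\bar E=\lambda\operatorname{err}_n^2+O(n^{-\kappa}A_n^2).\tag{4.12}$$

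Choose $k_1\in(3n/2,2n]$ with $E_{k_1}\le2\bar E$, and sum (4.9) over $n<k<k_1$. By Azuma's inequality, the terms $\frac12h_k\Delta_k^2$ contribute at least $\tau_n/C$. By (a), the two negative terms contribute at least $-C\tau_nM_n\bar E$.

For the martingale, use the maximal inequality for Hoeffding's exponential supermartingale with parameter $\ell^2/\tau_n$. W.o.p., simultaneously for all $k_1$,
$$\sum_{n<k<k_1}h_kS_k\xi_{k+1}\ge-\frac{\ell^C}{\tau_n}\sum_{n<k\le2n}h_k^2S_k^2-\frac{2\tau_n}\ell\ge-\ell^C\bar E-\frac{2\tau_n}\ell .$$
Altogether, $\tau_n\le\ell^C(1+\tau_nM_n)\bar E$. Since $\tau_nM_n\ge\tau$, we get $\bar E\ge\ell^{-C}/M_n$. The remainder in (4.12) is negligible by (H2). ∎

### 4.5. The functional equation

Lemma 4.11 expresses the error through the friction. Conversely, the friction is determined by the errors at much earlier times.

**Lemma 4.12 (Equation for the friction).** *Work on $\Omega_*$. Suppose (H1) and (H2) hold before time $n>n_0$, and let $\lfloor e^t\rfloor=n$.*

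*(a) If $\gamma\ge\sqrt c$, then $f(t)=\gamma t+O(\log\ell)$.*

*(b) If $\gamma<\sqrt c$, then $|f(t)-f_0(t)|\le Ct\,(\log T)/T$. Moreover,*
$$f(f(t))=c(t-T)+O(\log\ell)\qquad\text{if }t\ge t_2,\tag{4.13}$$
$$f(t)=T+c^{-1}f(c(t-T))+O(\log\ell)\qquad\text{if }t\ge t_4.\tag{4.14}$$

*Proof.* By Lemma 4.10, $|\theta_i|\le a_i$ for all $i\le n$. For $t\le T$, the bound on $m_n$ in (4.8) gives $f(t)=\gamma t+O(1)$. Assume from now on that $t\ge T$.

*Step 1: a variational formula.* Put $s_0:=\log n_0$, $\nu:=(1+\bar\gamma)/2$, and
$$\Psi_f(t):=\sup_{s_0\le s\le\nu t}\Big(s+\min\{0,\ t-T-f(s)/c\}\Big).$$
With $f_0$ in place of $f$, the expression increases until $f_0(s)=c(t-T)$ and decreases afterwards, because all slopes of $f_0$ exceed $c$. Hence $f_0(t)=\max\{\gamma t,\Psi_{f_0}(t)\}$. We claim that
$$f(t)=\max\{\gamma t,\Psi_f(t)\}+O(\log\ell).\tag{4.15}$$

For $n_0\le i\le n^\nu$, Lemma 4.11(b) gives $p(\theta_i/r_n)\le\ell^Ce^{\Psi_f(t)}/i$. Earlier indices contribute at most $Cn_0\le n^\gamma$ to $m_n$. Later ones contribute at most $n^{-\kappa}A_n^{-2}$, by (4.1). This last amount is negligible, since (H2) implies $\max\{\gamma t,\Psi_f(t)\}\ge f_0(t)-O(\eta t)$. The upper bound in (4.15) follows.

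For the lower bound, choose an integer $k$ such that $s=\log k$ attains the supremum up to $O(1)$. Let $k'$ be the last index in $[k,n]$ with $|\theta_{k'}|>r_n$, or $k'=k$ if there is none. Then $k'\le\max\{k,K_n\}<n/2$, and $|\theta_i|\le r_n$ for $k'<i\le2k'$. Jensen's inequality and Lemma 4.11(c) give
$$m_n\ge C^{-1}\sum_{k'<i\le2k'}|\theta_i/r_n|^d\ge\ell^{-C}k'\,(M_{k'}r_n^2)^{-d/2}.$$
If $k'=k$, this is at least $\ell^{-C}e^{\Psi_f(t)}$. If $k'>k$, then $M_{k'}r_n^2\le\ell^C$ by Lemma 4.11(b), and the same conclusion holds. This proves (4.15).

If $\gamma\ge\sqrt c$, then $f\ge f_0-O(1)$, so $\Psi_f\le\Psi_{f_0}+O(1)$. This proves (a). Assume now that $\gamma<\sqrt c$.

*Step 2: slopes.* For $s_0\le s\le s'\le t-1$, we have
$$c(s'-s)-O(\log(T+s'))\le f(s')-f(s)\le s'-s+O(1).\tag{4.16}$$
The upper bound is Lemma 4.11(a). The lower bound is immediate if $s\le T$. Otherwise, shift a near-maximizer in $\Psi_f(s)$ to the right by $c(s'-s)$. It remains admissible for $\Psi_f(s')$ because $c<\nu$. By the upper bound in (4.16),
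$$\Psi_f(s')\ge\Psi_f(s)+c(s'-s)-O(1).$$
Now use (4.15) and $\gamma>c$.

*Step 3: the equations.* Let $t\ge t_2$. Then $f_0(t)\ge(\gamma+\kappa)t$, so by (H2) the maximum in (4.15) is $\Psi_f(t)$. Hypothesis (H2) also gives $f(s_0)<c(t-T)<f(\nu t)$. The upward jumps of $f$ are bounded, so some $s^*\in[s_0,\nu t]$ satisfies $f(s^*)=c(t-T)+O(1)$.

The expression defining $\Psi_f(t)$ is at least $s^*-O(1)$ at $s^*$. It is at most $s^*$ to the left of $s^*$. By (4.16), it is at most $s^*+O(\log\ell)$ to the right. Thus $f(t)=s^*+O(\log\ell)$, and (4.16) gives (4.13).

If $t\ge t_4$, then $f(t)\ge t_2$. Evaluating $f(f(f(t)))$ in two ways by (4.13) and (4.16) yields
$$c\,(f(t)-T)=f(c(t-T))+O(\log\ell),$$
which is (4.14).

*Step 4: stability.* Let $\rho:=|f-f_0|$. For $T\le t\le t_4$, formula (4.15) gives
$$\rho(t)\le c^{-1}\sup_{s_0\le s\le\nu t}\rho(s)+C\log T.$$
Since $t_4\le CT$, a bounded number of iterations shows that $\rho(t)\le C\log T$ for $t\le t_4$.

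For $t\ge t_4$, the function $f_0$ satisfies (4.14) without error. With $t':=c(t-T)\le ct$, we obtain
$$\frac{\rho(t)}t\le\frac{\rho(t')}{t'}+C\frac{\log t}t .$$
Iterate until the argument falls below $t_4$. The arguments decrease at least geometrically, so the errors add up to at most $C(\log T)/T$. ∎

**Theorem 4.13 (Main theorem).** *Let Assumptions 2.1 and 2.2 hold, and let $\tau_n=\tau n^{-\gamma}$ with $\tau>0$ and $2/d<\gamma<1$. For every $\delta>0$ and all sufficiently small $\varepsilon>0$, there is an event $\Omega_*$ of probability at least $1-\delta$ on which*
$$\log\operatorname{err}_n=-\tfrac12\Phi(\log n)+O(\log\log n)\qquad(n\to\infty).$$
*The same formula holds for $\max_{n<k\le2n}|\theta_k-\theta^*|$. The function $\Phi$ is as follows.*

*(a) If $\gamma\ge\sqrt{2/d}$, then $\Phi(t)=\gamma t$.*

*(b) If $\gamma<\sqrt{2/d}$, then $\Phi$ is an increasing Lipschitz bijection of $(0,\infty)$, which may depend on the run, and*
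$$\Phi(\Phi(t))=\frac{2t}d .$$
*The lower and upper limits $\alpha_-$ and $\alpha_+$ of $-\log\operatorname{err}_n/\log n$ satisfy*
$$\alpha_-\alpha_+=\frac1{2d},\qquad \Big|\alpha_--\frac{2+d\gamma}{2d(1+\gamma)}\Big|\le\delta,\qquad \Big|\alpha_+-\frac{1+\gamma}{2+d\gamma}\Big|\le\delta .$$
*In particular, for small $\delta$ we have $\gamma/2<\alpha_-<1/\sqrt{2d}<\alpha_+$, so the error has no convergence exponent.*

*Proof.* We work on the event $\Omega_*$ from (4.7). Lemma 4.9 and (4.8) give (H1) and (H2) up to time $n_0$. Suppose they hold before time $n$. For small $\varepsilon$, Lemma 4.12 gives (H2) at time $n$. Lemma 4.11(b) then gives
$$E_n\le\ell^C(Nn)^{\eta/2}A_n^2,$$
which implies (H1). So both hypotheses hold at all times.

Lemmas 4.11 and 4.12(a) now prove (a). In case (b), Lemma 4.11 and (4.16) show that both error measures have logarithm $-\frac12f(\log n)+O(\log\ell)$.

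By (4.14) and (4.16), $f(t)=c^{-1}f(ct)+O(T+\log t)$ for large $t$. Hence the limit
$$\Phi(t):=\lim_{i\to\infty}c^if(c^{-i}t)$$
exists for $t>0$, and $f(t)=\Phi(t)+O(T+\log t)$ as $t\to\infty$. This gives the asserted expansion.

By definition, $\Phi(ct)=c\Phi(t)$. By (4.16), all difference quotients of $\Phi$ lie in $[c,1]$. Passing to the limit in (4.13) gives $\Phi(\Phi(t))=ct$.

The function $\Phi(t)/t$ is continuous and periodic in $\log t$, so its minimum and maximum are $2\alpha_-$ and $2\alpha_+$. Since $\Phi$ is a bijection and
$$\frac{\Phi(t)}t\cdot\frac{\Phi(\Phi(t))}{\Phi(t)}=c,$$
the range of $\Phi(t)/t$ is invariant under $x\mapsto c/x$. Therefore $4\alpha_-\alpha_+=c$.

By Lemma 4.12(b), $2\alpha_-$ and $2\alpha_+$ are within $C(\log T)/T$ of the lower and upper limits of $f_0(t)/t$. These limits are approached at the knots. If $\beta\in\{\gamma,c/\gamma\}$ is the slope on $[t_i,t_{i+1}]$, then
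$$t_i-c(t_{i+1}-T)=\beta(t_{i+1}-t_i).$$
Along each parity class of $i$, the ratio $f_0(t_{i+1})/t_{i+1}=t_i/t_{i+1}$ thus tends to $(c+\beta)/(1+\beta)$. The two limits are
$$\frac{c+\gamma}{1+\gamma}\qquad\text{and}\qquad\frac{c(1+\gamma)}{c+\gamma}.$$
The first exceeds $\gamma$ because $c>\gamma^2$. It is less than $\sqrt c$ because $c(1+\gamma)^2-(c+\gamma)^2=(1-c)(c-\gamma^2)>0$. ∎

## 5. Comparison with SG

### 5.1. Rapidly decreasing stepsizes

For SG with $0<\gamma<1$, the asymptotic variance of the $k$th iterate is $\sigma^2\tau_k/(2\lambda)$ [2]. Above the threshold $\sqrt{2/d}$, CSG has the same order but a larger constant.

**Corollary 5.1 (Mean squared error).** *In Theorem 4.13, let $\gamma>\sqrt{2/d}$. Then, as $n\to\infty$,*
$$\mathbb E\big[\operatorname{err}_n^2\,\big|\,\Omega_*\big]\sim\frac2{1-\gamma}\cdot\frac1n\sum_{n<k\le2n}\frac{\sigma^2\tau_k}{2\lambda}.$$

*Proof.* Here $m_k\le CK_k\le k^{c/\gamma+O(\eta)}\le k^{\gamma-\kappa}$, so the friction term in (4.11) is $O(k^{-\kappa}h_k)$. The induction up to time $k$ uses only the event $\Omega_k$. Take $m=0$ and put $x_k:=\mathbb E[V_k1_{\Omega_k}]$. By (4.7) and (4.11),
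$$x_{k+1}=\Big(1-\frac{1+\gamma}{2k}\Big)x_k+\frac{h_k}2\big(\sigma^2\,\mathbb P(\Omega_*)+o(1)\big).$$
It follows that $x_k\sim\mathbb P(\Omega_*)\sigma^2\tau_k/(1-\gamma)$. Replacing $\Omega_k$ by $\Omega_*$ changes $x_k$ by $O(1/k)=o(\tau_k)$. Now use $V_k\sim E_k$ and (4.12). ∎

The stepsize assumption of [12] requires $\gamma>1-1/d$. For $d\ge4$, every such $\gamma<1$ is covered by the corollary, and the factor $2/(1-\gamma)$ exceeds $2d$.

### 5.2. Slowly decreasing stepsizes

Below the threshold, CSG is polynomially faster than SG with the same stepsizes. The reference profile alternates between stretches on which the error decays like $n^{-\gamma/2}$ and stretches on which it decays like $n^{-1/(d\gamma)}$. The table lists the limits of $\alpha_\pm$ as $\varepsilon\to0$.

| $d$ | $\gamma$ | $1/d$ | SG exponent | $\alpha_-$ | $1/\sqrt{2d}$ | $\alpha_+$ |
|---|---|---|---|---|---|---|
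| 3 | 3/4 | 0.333 | 0.375 | 0.405 | 0.408 | 0.412 |
| 8 | 1/3 | 0.125 | 0.167 | 0.219 | 0.250 | 0.286 |
| 50 | 1/10 | 0.020 | 0.050 | 0.064 | 0.100 | 0.157 |

These values come from Theorem 4.13, not from simulations. The first row satisfies the stepsize assumption of [12]. As $\gamma\downarrow2/d$, the two limiting exponents approach the harmonic and arithmetic means of $1/d$ and $1/2$.

A full period takes the iteration count from $n$ to roughly $n^{d/2}$. A slope fitted to a log-log plot over a few decades therefore need not predict the later behavior.

## 6. Conclusion and Outlook

Empirical weights make the present friction of CSG depend on its errors in the distant past. In the setting studied here, this feedback produces a threshold at $\gamma=\sqrt{2/d}$. Below it, the convergence exponent oscillates forever around $1/\sqrt{2d}$. At the threshold, that exponent is attained, and Theorem 4.6 shows that no smaller $\gamma\ge0$ sustains a better one.

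The matching upper bounds require one design variable, a small metric weight and $\gamma>2/d$. For constant stepsizes we have proved only the lower bound, which neither confirms nor refutes the conjecture in [6]. When $\gamma\le2/d$, the separation of scales in Lemma 4.8 is lost, and a different argument is needed. It also remains open whether the oscillation persists for arbitrary metric weights and for several design variables.
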